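# Optimal Bounded Noise for Private Federated Aggregation: Biased Coins and a log log(1/δ) Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—A device on a rate-limited uplink can add to each quantized gradient entry only a noise value from a finite range $\{0,\dots,n\}$. Earlier work fills this range with Binomial noise and tunes its parameters. We ask for the best noise of any kind, when the sum over $K$ devices must be $(\epsilon,\delta)$-differentially private. For $\ell_1$ sensitivity $\Delta$, we find the best exponent of $\delta$ in closed form and the least variance to leading order as $\delta\to0$. Almost all devices should toss one coin and add either $0$ or $n$, half of them with bias $p$ and half with bias $1-p$. Fair coins give the best exponent exactly when $\sinh t\le 2t$, where $t=n\epsilon/\Delta$. With enough devices, a range $n\sim(\Delta/\epsilon)\ln\ln(1/\delta)$ is necessary and sufficient to approach the variance of the unbounded discrete Laplace mechanism. Standard truncation needs a range of order $\ln(1/\delta)$, and Binomial noise never approaches this variance. For $\ell_2$ sensitivity in any dimension, with many devices and fine quantization, the least feasible range is asymptotically at most the square root of the range that Binomial noise needs.

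**Index Terms**—Binomial mechanism, bounded noise, differential privacy, federated learning, privacy exponent.

## I. Introduction

In Federated Learning (FL), a server aggregates updates from many mobile devices. A common way to obtain Differential Privacy (DP) is to let every device add a share of the noise, so that the shares together protect the sum. Over a wireless link, this noise competes with the signal for bits. An entry with $q$ quantization levels and noise in $\{0,\dots,n\}$ occupies $\log_2(q+n)$ bits. The same range sets the peak amplitude of an analog transmission. It also limits the influence of a dishonest device when the server verifies that messages are bounded, as in [2].

The authors in [1] turned this competition into an optimization problem. They minimized the variance of the quantized Binomial mechanism of [3], [4] over $q$, the number of trials $n$ and the bias $p$, under a privacy constraint and a channel constraint. In that problem, the channel depends on the noise only through its range, and the objective only through its variance. Neither requires a Binomial law. It is therefore natural to ask: *what is the optimum when each device may use any noise law on the same range?*

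Several other distributed noises have been studied. Write $L=\ln(1/\delta)$. The authors in [5] introduced Skellam noise, which was applied to FL in [6], and related tail exponents appear in [7]. Sums of discrete Gaussians were analyzed in [8]. Like Binomial noise, these have variance of order $L$. The Poisson binomial mechanism [9] is bounded but not additive, and it also targets Gaussian accuracy. The discrete Laplace mechanism [10] has variance independent of $\delta$ and splits into negative binomial shares [11], [12]. The authors in [13] found infinitely divisible noises with order-optimal variance for large $\epsilon$. These shares are unbounded, and truncating them and charging the lost mass to $\delta$ requires a range of order $L$.

Bounded noise is better understood when a single party adds it. The authors in [14] showed that truncated Laplace noise, whose range is again of order $L$, is nearly optimal for one query. The authors in [15] treated many queries. These results do not show what is possible when the total noise must be a sum of $K$ independent bounded terms. To our knowledge, that problem has not been studied. Our contributions are as follows.

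- Prove a non-asymptotic lower bound for all independent bounded noises, and give an explicit mechanism that matches it asymptotically.
- Determine the optimal exponent of $\delta$. It has a phase transition, beyond which devices with identical noise laws are strictly suboptimal.
- Determine the least variance and, for unit sensitivity, its excess over the discrete Laplace variance with the sharp constant. The range needed for Laplace accuracy drops from order $L$ to order $\ln L$, and no further.
- Find, for $\ell_2$ sensitivity and many devices, the least variance in fixed dimension and the least range in every dimension.

Section II gives the model and the lower bound. Section III states and solves the optimization problem. Section IV evaluates the bounds, and Section V concludes. The proofs are in the appendices.

## II. System Model and Privacy Analysis

### A. Bounded Noise over a Rate-Limited Uplink

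Each of $K$ devices holds a quantized vector in $\{0,\dots,q-1\}^d$. Device $k$ adds a noise vector $Z_k\in\{0,\dots,n\}^d$ and sends $d\log_2(q+n)$ bits, as in [1]. The $Z_k$ are independent of each other and of the data. Their laws may differ, and the coordinates of one $Z_k$ may be dependent.

We study the privacy of the sum of the messages, as in [4], and do not count any cryptographic overhead of hiding the individual messages. (In [1], the validity condition involves all $K$ devices, while the privacy budget credits the noise of only one.) The server subtracts the mean of $S=\sum_kZ_k$. The remaining noise variance per coordinate is
$$V=d^{-1}\,\mathbb E\|S-\mathbb ES\|_2^2 .$$

Neighboring datasets change the sum of the quantized vectors by some $u\in\mathbb Z^d$. Define
$$H_\epsilon(S,u)=\sum_s\big(\Pr[S=s]-e^\epsilon\Pr[S=s+u]\big)_+=\sup_{0\le g\le1}\big\{\mathbb Eg(S+u)-e^\epsilon\,\mathbb Eg(S)\big\}.$$
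For an integer $\Delta\ge1$ and $j\in\{1,2\}$, the noise is *$\ell_j$-private* if $H_\epsilon(S,u)\le\delta$ whenever $\|u\|_j\le\Delta$. This is $(\epsilon,\delta)$-DP for sensitivity $\Delta$. For a stochastic quantizer, one may use a high-probability sensitivity bound and add its failure probability to $\delta$ [4].

Adding independent noise or discarding coordinates cannot increase $H_\epsilon$. The definition also gives
$$H_{\epsilon+\epsilon'}(S,u+u')\le H_\epsilon(S,u)+e^\epsilon H_{\epsilon'}(S,u').\tag{1}$$

Throughout,
$$r=\frac{\epsilon}{\Delta},\qquad t=nr,\qquad \tau=t\coth\frac t2,\qquad h(t)=t\sinh t-\cosh t+1,\qquad V_0=\frac1{\cosh r-1}.$$
Here $V_0$ is the variance of the discrete Laplace law, whose masses are proportional to $e^{-r|s|}$.

### B. The Privacy Supplied by One Device

For a bounded real variable $X$, let $\Lambda_X(\lambda)=\ln\mathbb Ee^{\lambda X}$ and
$$D_X(\lambda)=\lambda\Lambda_X'(\lambda)-\Lambda_X(\lambda).$$
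This is the relative entropy of the law tilted by $e^{\lambda X}$ with respect to the original law. It is additive over independent summands. The two tails of $S$ are governed by $D_S(r)$ and $D_S(-r)$, so we need to know how much one device can contribute to both.

For $0\le v\le1/4$, put
$$\phi_t(v)=\frac12\Big[\frac{\tau x}{1+x}-\ln(1+x)\Big],\qquad x=2v(\cosh t-1).\tag{2}$$
The bracket has derivative $(\tau-1-x)/(1+x)^2$ in $x$. Hence $\phi_t$ is increasing and concave up to
$$v^\circ=\min\Big\{\frac14,\ \frac{\tau-1}{2(\cosh t-1)}\Big\},$$
and decreasing afterwards. We have $v^\circ=1/4$ exactly when $\cosh^2(t/2)\le\tau$. This is equivalent to $\sinh t\le2t$, that is, $t\le t_c=2.177\ldots$

The function $\bar\phi_t(v)=\phi_t(\min\{v,v^\circ\})$ is concave and nondecreasing. Its maximum is
$$C(t)=\begin{cases}\dfrac t2\tanh\dfrac t2-\ln\cosh\dfrac t2,&t\le t_c,\\[2mm] \dfrac12(\tau-1-\ln\tau),&t>t_c.\end{cases}\tag{3}$$

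**Lemma 1** (A Single Coin Is Extremal). *If $Z\in[0,n]$ has variance $vn^2$, then*
$$\tfrac12\big[D_Z(r)+D_Z(-r)\big]\le\bar\phi_t(v).$$
*For $Z=n\cdot\mathrm{Ber}(p)$, the left side equals $\phi_t(p(1-p))$. It equals $C(t)$ only for such a $Z$ with $p(1-p)=v^\circ$. Moreover, for $\theta\ge1$,*
$$D_Z(\pm\theta r)\le\theta^2e^{(\theta-1)t}D_Z(\pm r),\tag{4}$$
$$\bar\phi_t(v)\le h(t)\,v,\qquad C(t)\le\min\{t^2/8,\ (t+1)/2\}.\tag{5}$$

*Proof:* See Appendix A.

### C. A Lower Bound for Every Noise

**Theorem 1** (Range, Variance and Privacy). *If the noise is $\ell_1$-private or $\ell_2$-private, then for every $\theta>1$,*
$$L\le K\,\bar\phi_{\theta t}\Big(\frac V{Kn^2}\Big)+\kappa_\theta,\qquad\kappa_\theta=\frac{2\theta}{\theta-1}\ln\frac1{1-e^{-(\theta-1)\epsilon/2}}.$$

*Proof:* See Appendix B.

**Remark 1** (Binomial Noise). Binomial noise from $K$ devices is a sum of $Kn$ independent noises of range one. Theorem 1 and (5) therefore give, for any choice of biases,
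$$V\ge\frac{L-\kappa_\theta}{h(\theta r)},\qquad n\ge\frac{8(L-\kappa_\theta)}{K\theta^2r^2}.\tag{6}$$
Thus its variance is at least of order $L$, however large the range is.

## III. Problem Formulation and Solutions

For a general noise, the objective of [1] becomes $(1+V/K)/(q-1)^2$. A choice of $q$ fixes the sensitivity $\Delta$ and, through the channel, the range $n$. What remains is
$$V_j^*=\min\big\{V:\ Z_1,\dots,Z_K\in\{0,\dots,n\}^d\text{ independent and }\ell_j\text{-private}\big\},$$
with $V_j^*=\infty$ when no such noise exists. Clearly $V_2^*\ge V_1^*$, and both are nonincreasing in $n$.

### A. The Mirrored-Coin Mechanism

**Algorithm 1.** Choose $m\ge1$ with $2m+2\le K$, and $p\in(0,1/2]$. Independently for each coordinate:

1. Each of $m$ devices adds $n\cdot\mathrm{Ber}(p)$.
2. Each of $m$ other devices adds $n\cdot\mathrm{Ber}(1-p)$.
3. One device adds $G$ and another adds $n-G'$. Here $G,G'$ are independent, with $\Pr[G=i]=\Pr[G'=i]\propto e^{-ri}$ on $\{0,\dots,n-1\}$.
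4. The remaining devices add nothing.

The coins build the two tails of $S$ in steps of length $n$. The variables $G$ and $G'$ fill the gaps at the steepest slope that privacy allows. A coarse noise is also combined with a gap-filling noise in [13], where the two parts divide the privacy budget between them. Here the filler uses none of it.

**Theorem 2** (Guarantee of Algorithm 1). *Let $v=p(1-p)$. In every dimension, Algorithm 1 is $\ell_1$-private with*
$$\delta=\frac{e^\epsilon-1}{1-e^{-t}}\,e^{-2m\phi_t(v)},\qquad V=V_0-\frac{n^2}{\cosh t-1}+2mvn^2 .$$

*Proof:* See Appendix C.

### B. The Optimal Value

**Theorem 3** (Least Variance). *Fix $\epsilon$, $\Delta$ and $c\in(0,1)$. Let $\delta\to0$, with $K$, $d$ and $n$ varying arbitrarily subject to $n=o(\sqrt L)$.*

*(i) If $L\ge(1+c)KC(t)$, then $V_1^*=\infty$ for small $\delta$.*

*(ii) If $L\le(1-c)KC(t)$, let $v^*\in(0,v^\circ)$ solve $K\phi_t(v^*)=L$, and put $W=Kn^2v^*$. Then*
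$$(1-o(1))\,W\le V_1^*\le V_0+(1+o(1))\,W.$$
*If also $Kn/L\to\infty$, then $W=(1+o(1))\,Ln^2/h(t)$.*

*(iii) In case (ii) with $\Delta=1$, we have $V_1^*=V_0+(1+o(1))\,W$, even when $W\to0$.*

*Proof:* See Appendix D.

For fixed $n$, $W$ is of order $L$, so (ii) gives $V_1^*\sim W$ for every $\Delta$. For $\Delta=1$ and $Kn/L\to\infty$, the theorem reads
$$V_1^*=\frac1{\cosh\epsilon-1}+(1+o(1))\,\frac{n^2\ln(1/\delta)}{n\epsilon\sinh n\epsilon-\cosh n\epsilon+1}.$$
At $n=1$, the second term is the leading term of the variance that suffices for Skellam noise [5]. It decays exponentially in $n$, and hence doubly exponentially in the number of transmitted bits.

**Corollary 1** (Privacy Exponent). *Fix $\epsilon$, $\Delta$ and $n$. As $K\to\infty$, the least $\delta$ for which $\ell_1$-private noise exists is $e^{-KC(t)+o(K)}$. If $t>t_c$, devices that share one noise law achieve only a strictly smaller exponent.*

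**Corollary 2** (Range Needed for Laplace Accuracy). *Fix $\epsilon$, $\Delta$ and $B>V_0$. As $\delta\to0$ and $K\to\infty$, the least $n$ with $V_1^*\le B$ is*
$$(1+o(1))\,\frac\Delta\epsilon\,\max\Big\{\frac{2\ln(1/\delta)}K,\ \ln\ln\frac1\delta\Big\}.$$
*If $K\ge L$, it is $r^{-1}(\ln L+\ln\ln L+O(1))$.*

*Proof of both:* See Appendix E.

### C. Dropouts and Collusion

Algorithm 1 relies on two particular devices to fill the gaps. The order of the range in Corollary 2 does not depend on this feature.

**Proposition 1** (Robust Version). *Fix $\epsilon$, $\Delta$, $\eta>0$ and $\beta\in[0,1)$. Let $K\ge L$ devices form four equal groups, and let $n=\lceil(1+\eta)r^{-1}\ln L\rceil$. For small $\delta$, there is one noise law per group such that $V\le V_0/(1-\beta)+o(1)$. The noise stays $\ell_1$-private after removing any fixed set of devices that contains at most a fraction $\beta$ of each group.*

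*Proof:* See Appendix F.

Removal covers both devices that drop out and devices that reveal their noise to the server.

### D. Euclidean Sensitivity

**Theorem 4** (Least Variance and Least Range for $\ell_2$). *Fix $\epsilon$ and let $\delta\to0$.*

*(i) If $\Delta$, $n$ and $d$ are fixed and $K/L\to\infty$, then $V_2^*=(1+o(1))\,Ln^2/h(t)$.*

*(ii) Let $d$ be arbitrary. Suppose that $K/(L+\ln\Delta)\to\infty$ and $n_0=(\Delta/\epsilon)\sqrt{8L/K}\to\infty$. Then the least $n$ with $V_2^*<\infty$ is $(1+o(1))n_0$. A range of this size attains the Gaussian variance $(1+o(1))\,2L\Delta^2/\epsilon^2$. Binomial noise needs $n\ge(1-o(1))n_0^2$.*

*Proof:* See Appendix G.

In (i), a typical device tosses one coin for its entire vector. The variance is below the Gaussian one by the factor $2h(t)/t^2$. We make no claim that this gain is uniform in $d$ and $\Delta$, since for real-valued queries Gaussian noise is asymptotically optimal as $d\to\infty$ with small $\delta$ fixed [16]. Part (ii) covers large models. It shows that Binomial noise spends asymptotically at least twice the necessary number of noise bits $\log_2 n$.

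## IV. Numerical Results

We evaluate the formulas at $K=1000$ and $\delta=10^{-10}$, the values used in [1], with $\epsilon=\Delta=1$. The table gives the variance from Theorem 2 with $m=499$, rounded up. Here $V_0=1.8413\ldots$

| Range $n$ | 2 | 4 | 6 | 8 | 14 |
|---|---|---|---|---|---|
| Variance of Algorithm 1 | 22.4 | 5.87 | 2.52 | 1.95 | 1.842 |

With $q=2$, the ranges $n=6$ and $n=14$ correspond to 3-bit and 4-bit messages. For Binomial noise of any range, (6) with $\theta=3/2$ gives the rigorous bound $V\ge7.5$. The leading-order form of that bound is $L/h(1)\approx36$.

## V. Conclusion

We solved the noise design problem behind [1] asymptotically over all independent additive noises of a given range. A single full-range coin is extremal, the best exponent requires opposite biases beyond $t_c$, and a range of order $\ln\ln(1/\delta)$ suffices for Laplace accuracy. The results concern one aggregation round. Two questions remain open: the additive constant in Theorem 3 for $\Delta>1$, and the exact $\ell_2$ exponent when $K$ is comparable to $L$.

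## Appendix A: Proof of Lemma 1

Let $Y=Z-Z'$, where $Z'$ is an independent copy of $Z$, and let $x=\mathbb E(\cosh rY-1)$. Since $Y$ is symmetric,
$$D_Z(r)+D_Z(-r)=D_Y(r)=\frac{\mathbb E[rY\sinh rY]}{1+x}-\ln(1+x).$$
The functions $(\cosh y-1)/y^2$ and $y\sinh y/(\cosh y-1)=y\coth(y/2)$ are strictly increasing in $|y|$. As $|rY|\le t$ and $\mathbb EY^2=2vn^2$,
$$x\le2v(\cosh t-1),\qquad\mathbb E[rY\sinh rY]\le\tau x.$$
Each is an equality exactly when $Y\in\{0,\pm n\}$ almost surely. Hence $D_Y(r)\le2\phi_t(v')$ for $v'=x/(2(\cosh t-1))\le v$. This proves the inequality and both statements about equality.

Let $\mathrm{Var}_\lambda$ denote the variance under the tilted law. Since $D_Z'(\lambda)=\lambda\,\mathrm{Var}_\lambda Z$,
$$D_Z(\lambda)=\lambda^2\int_0^1y\,\mathrm{Var}_{y\lambda}Z\,dy.\tag{7}$$
The tilt at $\pm y\theta r$ has density at most $e^{(\theta-1)t}$ with respect to the tilt at $\pm yr$. A variance is a minimum of second moments, so it grows by at most this factor. This proves (4).

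For (5), concavity and $\phi_t'(0)=(\tau-1)(\cosh t-1)=h(t)$ give the first bound. Equation (7) with $\mathrm{Var}_\lambda Z\le n^2/4$ gives $C(t)\le t^2/8$. Finally, $\ln(1+x)\ge x/(1+x)$ and $\tau\le t+2$ give $C(t)\le(\tau-1)/2\le(t+1)/2$. ∎

## Appendix B: Proof of Theorem 1

Keep only the coordinate of least variance. Then $S$ is scalar, $\mathrm{Var}\,S\le V$ and $H_\epsilon(S,\pm\Delta)\le\delta$. Put
$$\lambda'=\theta r,\qquad\lambda=\frac{(1+\theta)r}2,\qquad\gamma=\frac{\lambda'}\lambda-1,\qquad b=\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}}.$$
The maximum of $(z-1)/z^{1+\gamma}$ is $b$, so $\min\{1,z\}\ge z-bz^{1+\gamma}$ for $z\ge0$. For $y>0$, the test function $g(s)=\min\{1,ye^{\lambda(s-\Delta)}\}$ gives
$$\delta\ge A_1y-bA_2y^{1+\gamma},\qquad A_1=(1-e^{\epsilon-\lambda\Delta})e^{\Lambda_S(\lambda)},\quad A_2=e^{\Lambda_S(\lambda')}.$$
At $y=(1+1/\gamma)(A_1/A_2)^{1/\gamma}$, the right side equals $A_1^{1+1/\gamma}A_2^{-1/\gamma}$. Also $1+1/\gamma=\lambda'/(\lambda'-\lambda)=2\theta/(\theta-1)$. Taking logarithms and using the convexity of $\Lambda_S$,
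$$L\le\kappa_\theta+\lambda'\,\frac{\Lambda_S(\lambda')-\Lambda_S(\lambda)}{\lambda'-\lambda}-\Lambda_S(\lambda')\le\kappa_\theta+D_S(\theta r).$$
The same argument applies to $-S$, so for both signs
$$L\le\kappa_\theta+\sum_kD_{Z_k}(\pm\theta r).\tag{8}$$
Average over the two signs, apply Lemma 1 with $\theta r$ in place of $r$, and use the concavity and monotonicity of $\bar\phi_{\theta t}$. ∎

## Appendix C: Proof of Theorem 2

Consider one coordinate. Let $N$ be the number of coins equal to one, and let $\pi_j=\Pr[N=j]$. By Lemma 1, $D_N(t)=2m\phi_t(v)$.

We use Darroch's theorem [17]: a sum of independent Bernoulli variables is unimodal, and each mode is within distance one of the mean. The tilted law, proportional to $e^{tj}\pi_j$, is such a sum, with mean $\mu=\Lambda_N'(t)$. Hence $\pi_j>e^t\pi_{j+1}$ forces $j\ge\mu-1$. Chernoff's bound gives
$$H_t(N,1)\le\Pr[N\ge\mu-1]\le e^{t-D_N(t)}.$$

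For $0\le i<n$, the variable $G+nN$ has mass $\pi_j\Pr[G=i]$ at $jn+i$. In $H_r(G+nN,1)$, the terms with $i<n-1$ vanish. The term with $i=n-1$ is $\Pr[G=n-1](\pi_j-e^t\pi_{j+1})_+$. Therefore
$$H_r(G+nN,1)=\frac{e^r-1}{e^t-1}\,H_t(N,1).$$
Adding $n-G'$ preserves this bound and makes the law symmetric, so the bound also holds for the shift $-1$. The coordinates are independent, and an admissible $u$ is a sum of at most $\Delta$ signed unit vectors. By (1), the bound is multiplied by at most $(e^\epsilon-1)/(e^r-1)$. This gives the stated $\delta$.

A geometric variable with ratio $e^{-r}$ has variance $V_0/2$. It is distributed as $G$ plus $n$ times an independent geometric variable with ratio $e^{-t}$. Hence $2\,\mathrm{Var}\,G=V_0-n^2/(\cosh t-1)$, which gives $V$. ∎

## Appendix D: Proof of Theorem 3

*Parts (i) and (ii).* As in Appendix B, the lower bounds concern a single coordinate. Take $\theta=1+L^{-1/2}$. Then $(\theta-1)t\to0$ and $\kappa_\theta=o(L)$. By (8), (4) and Lemma 1,
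$$(1-o(1))L\le\min_\pm D_S(\pm r)\le K\bar\phi_t\big(V/(Kn^2)\big).\tag{9}$$
This proves (i).

We next show that $v^*$ is stable under small relative changes of $L$. With $x$ as in (2) and $y=x/(1+x)$, we have $2\phi_t(v)=\psi(y):=\tau y+\ln(1-y)$. The function $\psi$ is concave, and $\psi(y)\le(\tau-1)y$. For $v\le v^\circ$, concavity gives $2C(t)-\psi(y)\le(1-y)\psi'(y)$. Hence
$$\frac{d\ln\phi_t}{d\ln v}=\frac{y(1-y)\psi'(y)}{\psi(y)}\ge\frac{2(C(t)-\phi_t(v))}{\tau-1}.$$
The ratio $C(t)/(\tau-1)$ is positive and continuous, and tends to $1/2$. It is therefore bounded below on $t\ge r$. So the logarithmic derivative is bounded below wherever $\phi_t(v)\le(1-c/2)C(t)$. Consequently, multiplying $L$ by $1+o(1)$ multiplies $v^*$ by $1+o(1)$.

The lower bound in (ii) now follows from (9). For the upper bound, note that $K\ge2L/(t+1)\to\infty$. Theorem 2 with $m=\lfloor K/2\rfloor-1$ requires $2m\phi_t(v)=L+O(1)$, which holds for some $v=(1+o(1))v^*$.

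Let $x^*,y^*$ correspond to $v^*$. By concavity, $2L/K=\psi(y^*)\ge2C(t)y^*$. If $Kn/L\to\infty$, this forces $y^*\to0$. Then $L/K=(1+o(1))h(t)v^*$, which is the last claim of (ii).

*Part (iii).* We argue along subsequences. If $W\to\infty$, the claim follows from (ii), so assume that $W$ is bounded. By (5),
$$W\ge Ln^2/h(t)\ge Lne^{-t}/r,\tag{10}$$
and hence $n\to\infty$. Take an optimal noise and keep its coordinate of least variance. By (ii), $\mathrm{Var}\,S=O(1)$. Put $X_k=Z_k-\mathbb EZ_k$ and $T=\sum_kX_k$.

*Step 1: the devices need large exponential moments.* We use the inequality
$$z(e^z-1)\le(z_++2)(e^z-1-z).$$
For $z\ge0$, it reduces to $e^z\ge1+z+z^2/2$. For $z<0$, it holds because $(2-z)e^z-2-z$ is nonincreasing and vanishes at zero.

We have $rX_k\in[-b_-,b_+]$ with $b_\pm\ge0$ and $b_++b_-=t$. Let $\alpha_\pm=\mathbb Ee^{\pm rX_k}-1\ge0$ and $x_k=\alpha_++\alpha_-$. The inequality gives $D_{X_k}(\pm r)\le(b_\pm+2)\alpha_\pm/(1+\alpha_\pm)$. Therefore
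$$D_{X_k}(r)+D_{X_k}(-r)\le(t+4)\frac{x_k}{1+x_k}.$$
Let $\bar x$ be the average of the $x_k$. By (9) and Jensen's inequality, $\bar x/(1+\bar x)\ge(1-o(1))\,2L/(Kt)$.

Since $y^*\le1-1/\tau$, convexity gives $-\ln(1-y^*)\le y^*\ln\tau/(1-1/\tau)$. Thus $y^*=(1+o(1))\,2L/(Kt)$, and (5) gives $y^*\le1-c+o(1)$. It follows that $\bar x\ge(1-o(1))x^*$. As $x^*\sim v^*e^t$,
$$n^2e^{-t}\sum_kx_k\ge(1-o(1))W.\tag{11}$$

*Step 2: the sum inherits these moments.* Since $n^2=o(L)$, we can choose $\omega\to\infty$ with $\omega\le\sqrt n/2$ and $e^{r\omega}=o(L/n^2)$. By (10),
$$n^3e^{r\omega-t}=o(W).\tag{12}$$
Define $w(z)=\min\{1,e^{r(|z|+\omega-n)}\}$. Let $E_k$ be the event that $|T-X_k|\le\omega$ and $|X_j|\le\omega$ for all $j\ne k$. It is independent of $X_k$, and Chebyshev's inequality gives $\Pr[E_k]\ge1-O(\omega^{-2})$.

The events $E_k\cap\{|X_k|>\omega\}$ are disjoint, and on the $k$th of them $w(T)\ge e^{r|X_k|-t}$. Also,
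$$x_k=2\,\mathbb E(\cosh rX_k-1)\le\mathbb E\big[e^{r|X_k|};|X_k|>\omega\big]+r^2e^{r\omega}\,\mathrm{Var}\,X_k.$$
Combining these facts with (11) and (12),
$$n^2\,\mathbb Ew(T)\ge(1-o(1))W.\tag{13}$$

*Step 3: this cost comes on top of $V_0$.* Translate $S$ by an integer so that $\mu=\mathbb ES$ satisfies $|\mu|\le1/2$. Let $f$ be its mass function and $a=e^{-r}$. Let $\Gamma_0$ be the discrete Laplace law. For $j\ge1$, let $\Gamma_{\pm j}$ be the law of $\pm(j+G_\infty)$, where $\Pr[G_\infty=i]=(1-a)a^i$ for $i\ge0$. Telescoping gives the finite sum $f=\sum_jc_j\Gamma_j$, where
$$c_0=\frac{1+a}{1-a}f(0),\qquad c_{\pm j}=\frac{f(\pm j)-af(\pm(j-1))}{1-a}.$$
(A one-sided version of this representation appears in [18].) The $c_j$ sum to one. Since $r=\epsilon$, privacy shows that the negative ones have total size at most $2a\delta/(1-a)$.

Let $g=\mathbb EG_\infty$, so that $V_0=2g(g+1)$. For $j\ne0$,
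$$\mathbb E_{\Gamma_j}(s-\mu)^2\ge(|j|-\tfrac12+g)^2+g(g+1)\ge V_0+(|j|-1)^2.$$
For $j=0$, the left side is at least $V_0$. Put $Q(s)=\min\{(s-\mu)^2,L^2\}$. For $|j|\le n+1$, the truncation loses at most $e^{-rL/2}$. For $|j|>n+1$, we have $Q\ge n^2\ge V_0+(n-1)^2$ on the support of $\Gamma_j$. Thus, for all $j$,
$$\mathbb E_{\Gamma_j}Q\ge V_0+(\min\{|j|,n\}-1)_+^2-e^{-rL/2}.\tag{14}$$

Under $\Gamma_j$, the variable $|s-\mu|$ is stochastically at most $|j|+2+G_\infty$. If $z=n-\omega-|j|-2\ge0$, this gives $\mathbb E_{\Gamma_j}w(s-\mu)\le(z+2)e^{-rz}$. Hence $n^2\,\mathbb E_{\Gamma_j}w(s-\mu)$ is $o(W)$ for $|j|\le1$, by (12). It is at most one for $2\le|j|\le n-\sqrt n$. For larger $|j|$, we use $w\le1$. Together with (14), these three cases show that
$$F(s)=Q(s)-V_0-(n-\sqrt n-1)^2\,w(s-\mu)$$
satisfies $\mathbb E_{\Gamma_j}F\ge-o(W)-e^{-rL/2}$, uniformly in $j$.

Since $|F|=O(L^2)$, summing with the weights $c_j$ gives
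$$\mathbb EF(S)\ge-o(W)-O(e^{-rL/2}+\delta L^2).$$
By (10), $W\ge e^{-o(L)}$, so the right side is $-o(W)$. Now (13) yields $\mathrm{Var}\,S\ge V_0+(1-o(1))W$. ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Corollary 1.* The exponent follows from Theorem 3(i) and (ii). For identical laws, (9) bounds the exponent by the maximum of $\min_\pm D_Z(\pm r)$ over laws on $\{0,\dots,n\}$. This maximum is attained, by compactness.

Suppose that it equals $C(t)$ for some $t>t_c$. Lemma 1 then forces $D_Z(r)=D_Z(-r)$ and $Z=n\cdot\mathrm{Ber}(p)$ with $p\ne1/2$, say $p<1/2$. For every $\lambda>0$, the tilt at $\lambda$ is closer to a fair coin than the tilt at $-\lambda$, so it has larger variance. By (7), $D_Z(r)>D_Z(-r)$, a contradiction.

*Corollary 2.* Let $M=\max\{2L/K,\ln L\}$ and fix $\theta>1$. If $V_1^*\le B$, then Theorem 1, (5) and $h(z)\le z^2e^z$ give
$$L-\kappa_\theta\le\min\big\{K(\theta t+1)/2,\ B\theta^2r^2e^{\theta t}\big\}.$$
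Hence $\theta t\ge(1-o(1))M$.

Conversely, fix $\eta>0$ and let $t\ge(1+\eta)M$. Choose $x$ in (2) to be a large constant, so that $2\phi_t(v)\ge t/(1+\eta/2)$ for large $t$. Theorem 2 then needs only $m=\lceil(1+\eta/2)(L+O(1))/t\rceil$, which is eventually at most $K/2-1$. Moreover,
$$2mvn^2=O\big((L/t+1)t^2e^{-t}\big)\to0,$$
so $V\le B$ eventually. Letting $\theta\downarrow1$ and $\eta\downarrow0$ proves the first claim.

If $K\ge L$ and $t\sim\ln L$, then Theorem 3(ii) applies with $W\sim2Lte^{-t}/r^2$. This passes from above $2B$ to below $(B-V_0)/2$ within $t=\ln L+\ln\ln L+O(1)$. ∎

## Appendix F: Proof of Proposition 1

Let $m=\lceil(1-\beta)K/4\rceil$, $a=e^{-r+1/n}$ and $p=1/(mn^3)$. Take the negative binomial law whose $m$-fold convolution is geometric with ratio $a$, as in [11], [12].

- Group 1 uses this law conditioned on $\{0,\dots,n\}$.
- Group 2 uses $n\cdot\mathrm{Ber}(p)$.
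- Groups 3 and 4 use the mirror images $n-Z$ of these two laws.

Conditioning makes a share stochastically smaller, so its second moment is at most $(V_0/2+o(1))/m$. The coins contribute variance $O(1/n)$ in total. This proves the bound on $V$.

At least $m$ devices remain in each group. Let $Y$ and $nN$ be the sums of $m$ noises from groups 1 and 2, and let $\pi_j=\Pr[N=j]$. For some $A>0$, we have $\Pr[Y=y]\le Aa^y$, with equality for $0\le y\le n$. Also $\Pr[Y\ge y]\le a^y$.

Let $J=\lceil2L/\ln L\rceil$, which is eventually at most $m/2$. For $1\le j\le J$ and small $\delta$,
$$a^n\,\frac{\pi_{j-1}}{\pi_j}\le2Jn^3e^{1-t}\le\frac1{n+1}.\tag{15}$$
Let $f$ be the mass function of $Y+nN$. Summing a geometric series gives
$$A\pi_ja^i\le f(jn+i)\le(1+1/n)A\pi_ja^i\qquad(0\le j\le J,\ 0\le i<n).$$
Hence $f(s+1)\ge af(s)/(1+1/n)\ge e^{-r}f(s)$ for all $s<Jn$, where (15) covers the case $i=n-1$. Using (15) again,
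$$H_r(Y+nN,1)\le\Pr[Y+nN\ge Jn]\le\Pr[N\ge J]+\sum_{j<J}\pi_ja^{(J-j)n}\le2\Pr[N\ge J].$$
The last quantity is at most $2/J!=\delta^{2+o(1)}$. Groups 3 and 4 give the same bound for the shift $-1$, and (1) completes the proof. ∎

## Appendix G: Proof of Theorem 4

*Part (i).* The lower bound follows from $V_2^*\ge V_1^*$ and Theorem 3.

For the upper bound, fix an integer $b$ and a small $p$, and let $v=p(1-p)$. Form a block of $2^db+1$ devices. For each $z\in\{0,1\}^d$, exactly $b$ devices add $nz$ with probability $1-p$ and $n(\mathbf 1-z)$ otherwise. The last device adds a uniform element of $\{0,1\}^d$. The block has variance $2^dbvn^2+1/4$ per coordinate.

Let $\Lambda$ be the log moment generating function of the block, and put $D(\lambda)=\langle\lambda,\nabla\Lambda(\lambda)\rangle-\Lambda(\lambda)$. Fix $r'\in(0,r)$, and let $\xi$ be uniform on $\{\pm1\}^d$. Pairing opposite corners and using Lemma 1, for $\|\lambda\|_2=r'$ we get
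$$D(\lambda)\ge2^db\,\mathbb E\,\phi_{n|\langle\lambda,\xi\rangle|}(v)\ge2^dbv\big(h(nr')-O(v)\big)=:D_0.$$
The second step uses $\phi_s(v)=vh(s)+O(v^2)$ for bounded $s$. It also uses Jensen's inequality, which applies because $h(\sqrt z)=\sum_{k\ge1}(2k-1)z^k/(2k)!$ is convex.

Let $S$ be the sum of $m$ blocks, and let $\|u\|_2\le\Delta$. We split the points $s$ into two classes.

First, suppose that $s=m\nabla\Lambda(\lambda)$ with $\|\lambda\|_2\le r'$. Let $\chi_\lambda$ be the characteristic function of one centered, tilted block. The last device ensures that $|\chi_\lambda(\zeta)|\le e^{-c'\|\zeta\|^2}$ on $[-\pi,\pi]^d$, with $c'>0$ independent of $\lambda$. Fourier inversion and dominated convergence then give the local limit theorem
$$\Pr\nolimits_\lambda[S=s+u]\sim\Pr\nolimits_\lambda[S=s]\sim\det\big(2\pi m\nabla^2\Lambda(\lambda)\big)^{-1/2},$$
uniformly on the compact ball. Thus $\Pr[S=s+u]/\Pr[S=s]=(1+o(1))e^{-\langle\lambda,u\rangle}>e^{-\epsilon}$ for large $m$. These points contribute nothing to $H_\epsilon(S,u)$.

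For any other $s$, maximize $\langle\lambda,s\rangle-m\Lambda(\lambda)$ over the ball. The maximizer has $\|\lambda\|_2=r'$, and $s-m\nabla\Lambda(\lambda)$ is a nonnegative multiple of $\lambda$. Therefore $\Pr[S=s]\le e^{m\Lambda(\lambda)-\langle\lambda,s\rangle}\le e^{-mD_0}$.

The support has $O(m^d)$ points, so $m=(1+o(1))L/D_0$ blocks suffice. They use $O(L)=o(K)$ devices, and
$$\limsup V_2^*/L\le(2^dbvn^2+1/4)/D_0.$$
Let $b\to\infty$, then $v\to0$ and $r'\uparrow r$.

*Part (ii).* Theorem 1 and (5) give $L\le K\theta^2t^2/8+\kappa_\theta$, so $n\ge(1-o(1))n_0$. The Binomial bound follows from (6).

For the upper bound, fix $\eta>0$, and let $n=\lceil(1+\eta)n_0\rceil$ and $\sigma^2=Kn^2/4$. Then
$$\frac{\epsilon^2\sigma^2}{2\Delta^2}\ge(1+\eta)^2L,\qquad\text{so}\quad\Delta/\sigma\to0.\tag{16}$$
Independently in each coordinate, $m=K-3$ devices add $n\cdot\mathrm{Ber}(1/2)$, and three add a uniform element of $\{0,\dots,n-1\}$. Center the sum $S_i$ in coordinate $i$, and let $f$ be its symmetric mass function. We have $V\le\sigma^2$, and Hoeffding's lemma gives $\mathbb Ee^{\alpha S_i}\le e^{\alpha^2\sigma^2/2}$.

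Choose $\beta\to0$ with $\beta^2K/(L+\ln\Delta)\to\infty$. Eventually $\Delta\le\sigma\le\beta Kn$. Let $|s|\le2\beta Kn$ and $y=sn/\sigma^2=O(\beta)$, and let $\pi_j$ be the $\mathrm{Bin}(m,1/2)$ masses.

The first difference of the uniform mass function consists of two masses $\pm1/n$ at distance $n$. Hence $nf(s)$, $n^2$ times the first difference of $f$, and $n^3$ times its second difference are convex combinations of $\pi_j$, of its first differences, and of its second differences, respectively. The indices involved satisfy $j=m/2+s/n+O(1)$. For such $j$,
$$\frac{\pi_{j+1}}{\pi_j}=\frac{m-j}{j+1}=1-y+O\Big(y^2+\frac1K\Big),$$
$$\frac{\pi_{j+1}-2\pi_j+\pi_{j-1}}{\pi_j}=\frac{(m-2j)^2}{j(m-j)}+O\Big(\frac1K\Big)=y^2+O\Big(y^4+\frac1K\Big).$$
So the quantities $A_\pm=f(s\pm1)/f(s)-1$ satisfy
$$nA_\pm=\mp y+O(y^2+1/K),\qquad n^2(A_++A_-)=y^2+O(|y|^3+1/K).$$
The $y^2$ terms cancel in $(1+A_+)(1+A_-)$. Consequently,
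$$\Big|\ln\frac{f(s+1)}{f(s)}\Big|\le(1+o(1))\frac{|s|}{\sigma^2}+\frac{o(1)}\sigma,\qquad\Big|\ln\frac{f(s+1)f(s-1)}{f(s)^2}\Big|=O\Big(\frac{\beta s^2}{\sigma^4}+\frac1{\sigma^2}\Big).$$

Fix $u$ with $\|u\|_2\le\Delta$. For $|s|\le\beta Kn$, split $\ln(f(s)/f(s+u_i))$ into its odd and even parts in $s$:
$$P_i(s)=\frac12\ln\frac{f(s-u_i)}{f(s+u_i)},\qquad R_i(s)=\frac12\ln\frac{f(s)^2}{f(s-u_i)f(s+u_i)}.$$
Set both to zero for larger $|s|$. Summing the difference bounds gives
$$|P_i(s)|\le\frac{|u_i|}\sigma\Big((1+o(1))\frac{|s|}\sigma+o(1)\Big),\qquad|R_i(s)|=O\Big(\frac{\beta u_i^2s^2}{\sigma^4}+\frac{u_i^2}{\sigma^2}\Big).$$
Now $H_\epsilon(S,u)$ is at most the probability that $\sum_i\ln(f(S_i)/f(S_i+u_i))>\epsilon$. We bound this probability in three parts.

1. At most $\Delta^2$ entries of $u$ are nonzero. The probability that one of these coordinates has $|S_i|>\beta Kn$ is at most $2\Delta^2e^{-2\beta^2K}=o(\delta)$.
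2. Sub-Gaussianity gives $\mathbb Ee^{S_i^2/(4\sigma^2)}\le\sqrt2$. By Jensen's and Markov's inequalities, $\sum_iu_i^2S_i^2\le8L\Delta^2\sigma^2$ except with probability $\sqrt2\,\delta^2$. On this event, (16) gives $\sum_iR_i(S_i)=o(1)$.
3. A symmetric variable bounded in absolute value by $a|S_i|+b$ is sub-Gaussian with parameter $a\sigma+b$. Indeed, its moment generating function is at most that of $aS_i+b\,\mathrm{sign}(S_i)$, with a fair sign at zero, and Hölder's inequality applies. By independence, $\sum_iP_i(S_i)$ has parameter $(1+o(1))\Delta/\sigma$. By (16), it exceeds $\epsilon-o(1)$ with probability at most $\delta^{(1+\eta)^2-o(1)}$.

The total is $o(\delta)$, uniformly in $u$ and $d$. Letting $\eta\downarrow0$ completes the proof. ∎
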